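# Near-Optimal Bayes Codes for General Segmentations of Images and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes code for a segmented image is usable only if its mixture over segmentations can be calculated. Efficient algorithms exist for recursive segmentations such as quadtrees. However, for general segmentations, the known guarantees for efficient codes miss the optimal redundancy by at least a constant factor. In this paper, we consider all tilings of an image by connected blocks from a dictionary of size $M$, under any prior given by weights on blocks and on adjacent pairs. For every $c\ge1$, we construct a sequential code that runs in polynomial time of degree $O(c)$. On every image, it is within $(k/c)\log M+2\log(2k+1)$ bits of the Bayes code for $k$ blocks. Under the nonuniform exponential time hypothesis, we prove that this trade-off is optimal, even for binary images tiled by rectangles, and that it fails for videos of two frames. Finally, we determine the leading terms of the minimax redundancy of piecewise memoryless images with rectangular or polygonal regions, and attain it within a factor $1+\varepsilon$ in polynomial time.

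## I. Introduction

### A. Lossless compression of piecewise stationary sequences

For a class of sources with a prior, the expected code length is minimized by the Bayes code, which mixes all the sources [1]. For sequences with unknown change points, both its performance and its calculation are well understood. Merhav [2] showed that, in a sequence of length $N$, each change point costs about $\log N$ bits and each real parameter about $\frac12\log N$ bits. Willems [3] and Shamir and Merhav [4] developed efficient sequential mixtures, and the latter attain this bound.

### B. Lossless image compression on recursive segmentations

Nakahara and Matsushima [5] pursued the same goal for images. They treated a quadtree segmentation as a random variable and calculated the Bayes code exactly, by a recursion related to context tree weighting [6]. Exact recursions are also known for improper quadtrees [7], image grammars [8], and optimal decision trees [9].

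These algorithms require the segmentation to be generated by a tree, and this can be expensive. Consider an $n\times n$ binary image in which an odd number of leftmost columns are black and the rest are white. In any quadtree, each leaf meeting the last black column is a single pixel or contains a column of each color. With the Bernoulli blocks of [5], such a leaf costs at least its height in bits. Hence the code needs at least $n$ bits, although the image consists of two rectangles.

### C. Lossless image compression on general segmentations

The closest previous study is by Lee [10]. Using the specialist algorithm of Freund et al. [11], he coded an image within $O(k\log(Jn/k))$ bits of the best tiling by $k$ rectangles, each using one of $J$ distributions. Specialists have since been applied to graph labeling [12] and lattice regression [13].

This approach charges each block separately for its description. A boundary shared by several blocks is therefore paid for several times, and dependence between neighbors is not exploited. The resulting guarantee exceeds that of the Bayes code by order $\log N$ bits per block, which is the order of the redundancy itself. To our knowledge, it has been unknown whether an efficient code can avoid this loss.

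### D. The contribution of this paper

We obtain three results.

1. For any planar segmentation model with local weights, the loss against the Bayes code can be made an arbitrarily small fraction of $k\log M$ in polynomial time (Theorem 1).
2. The trade-off between time and loss is optimal under a standard complexity hypothesis, and planarity cannot be dropped (Theorem 2).
3. Merhav's formula has two-dimensional counterparts for rectangles and polygons, and our code approaches them (Theorem 3).

For dictionaries of polynomial size and large constant $c$, the worst-case excess Bayes risk of the best sequential code running in time $N^c$ is thus as follows. The lower bounds are conditional.

| Data | Excess per block |
|---|---|
| Sequences | $0$ (classical) |
| Images | $\Theta(c^{-1}\log N)$ |
| Videos of two frames | $\Theta(\log N)$ |

We combine specialists with planar separators [14]–[16]. Separators have been used for approximate inference on a known graph [17]. Here the graph to be separated is the unknown segmentation, and the decoder must follow the calculation pixel by pixel. As in the analysis of geometric local search [18], our global separator appears only in the proof. We also borrow the enumeration of separators of an unknown solution from parameterized algorithms [19], and the grid encoding of constraints from Marx [20].

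Sections II and III define the model and its Bayes code. Section IV gives the algorithm, and Section V its limit. Section VI treats the minimax redundancy. Sections VII and VIII contain open problems and the conclusion. The proofs are in the appendices. Logarithms have base 2.

## II. The stochastic model for general segmentations

Let $\mathcal V$ be a finite alphabet. The pixels $t=0,\dots,N-1$ are scanned in a fixed order, such as the raster scan. We write $v^t=v_0\cdots v_t$ and $v=v^{N-1}$, and $v^{-1}$ is empty.

**Definition 1.** Let $\Gamma$ be a connected graph on a finite set $U$ of *cells*, and let each pixel belong to one cell. A *dictionary* $\mathcal S$ is a set of $M\ge2$ *blocks*. Each block $s$ has a nonempty *support* $[s]\subset U$ that is connected in $\Gamma$. We write $t\in s$ if the cell of $t$ is in $[s]$. We write $s\sim s'$ if the two supports are disjoint and joined by an edge.

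Usually the cells are the pixels and $\Gamma$ is the grid. Different blocks may have the same support, so a block can carry a label.

**Definition 2.** A *tiling* of $R\subset U$ is a set of blocks whose supports partition $R$. A *model* $m$ is a tiling of $U$.

**Assumption 1.** The graph $\Gamma$ is planar.

**Assumption 2.** Given $m$, its blocks have independent parameters $\theta_s$ with priors $\pi_s$. The value $v_t$ is drawn from $p_s(v_t\mid v^{t-1},\theta_s)$, where $t\in s\in m$.

Thus a pixel may depend on earlier pixels in other blocks. Define

$$\mu_s(v^t)=\int\prod_{i\le t,\ i\in s}p_s(v_i\mid v^{i-1},\theta)\,\pi_s(d\theta),$$

so that $p(v^t\mid m)=\prod_{s\in m}\mu_s(v^t)$. We assume that the values $\mu_s$ are positive and available to the algorithm, as with conjugate priors.

**Assumption 3.** There are weights $g_s\ge0$ and $g_{ss'}=g_{s's}\ge0$. For a set $\tau$ of disjoint blocks, let

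$$G(\tau)=\prod_{s\in\tau}g_s\prod_{\{s,s'\}\subset\tau,\ s\sim s'}g_{ss'},\qquad Z_k=\sum_{m:\,|m|=k}G(m).$$

The prior is $p(m)=\rho(|m|)G(m)/Z_{|m|}$, where $\rho$ is any distribution on $\{k:Z_k>0\}$.

The model of [5] is a special case. The blocks are the dyadic squares, and the factor of each inner node is absorbed into the leaf containing its top-left pixel.

## III. The Bayes code for this model

A sequential code is given by coding probabilities $q(v_t\mid v^{t-1})$ with product $q(v)$. We identify its length with $-\log q(v)$. Let

$$p(v\mid k)=\frac1{Z_k}\sum_{m:\,|m|=k}G(m)\,p(v\mid m),\qquad p(v)=\sum_k\rho(k)\,p(v\mid k).$$

**Proposition 1** (see [1]). The Bayes risk is minimized by $q=p$. The Bayes risk of any $q$ exceeds the minimum by the divergence $\Delta(q)=D(p\|q)$.

If $\Gamma$ is a path, a recursion on the last block and the number of blocks calculates $p(v^t)$ in polynomial time. Section V shows that, under a complexity hypothesis, no efficient exact algorithm exists for the grid.

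## IV. The efficient algorithm to approach the Bayes code

Our algorithm calculates exact Bayes mixtures on many overlapping parts of the image and then combines their predictions. Fix an integer $\beta\ge1$ and an order of the cells.

**Definition 3.** Let $B$ be a set of disjoint blocks, and delete their supports from $\Gamma$. A remaining component is a *full component* of $B$ if it is adjacent to every block of $B$. Order the full components by their first cells. A *run* of $B$ is a nonempty union of consecutive full components. The only run of $B=\emptyset$ is $U$.

**Definition 4.** A *patch* $P$ has a support, a function $Y_P$, and an initial weight $\alpha_P$. There are two kinds.

1. Each block $s$ is a patch, with support $[s]$, $Y_s=\mu_s$, and $\alpha_s=M^{-4}$.
2. Let $P=(B,R,j)$, where $|B|\le\beta$ and $R$ is a run of $B$. Let $\mathcal T_P$ be the set of tilings of $R$ by $j$ blocks with at most $\beta^2$ blocks in each component. Put
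$$G(\tau\mid B)=G(\tau)\prod_{s\in\tau,\ b\in B,\ s\sim b}g_{sb},\qquad Y_P(v^t)=\sum_{\tau\in\mathcal T_P}G(\tau\mid B)\prod_{s\in\tau}\mu_s(v^t).$$
If $Y_P(v^{-1})>0$, then $P$ is a patch with support $R$. Its initial weight is $M^{-7|B|}$ if $B\ne\emptyset$, and $(2j+1)^{-2}$ otherwise.

Write $t\in P$ if the support of $P$ contains the cell of $t$. In that case,

$$p_P(v_t\mid v^{t-1})=Y_P(v^t)/Y_P(v^{t-1})$$

is a distribution on $\mathcal V$, since exactly one block of each tiling contains $t$. For $t\notin P$, we have $Y_P(v^t)=Y_P(v^{t-1})$. The product of the predictions of $P$ is therefore $p_P(v)=Y_P(v)/Y_P(v^{-1})$.

**Definition 5.** Starting from $w_{P|-1}=\alpha_P$, apply the specialist rule [11]:

$$q(v_t\mid v^{t-1})=\frac{\sum_{P\ni t}w_{P|t-1}\,p_P(v_t\mid v^{t-1})}{\sum_{P\ni t}w_{P|t-1}},\qquad
w_{P|t}=\begin{cases}w_{P|t-1}\dfrac{p_P(v_t\mid v^{t-1})}{q(v_t\mid v^{t-1})},&t\in P,\\[2mm] w_{P|t-1},&t\notin P.\end{cases}\tag{1}$$

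**Theorem 1.** There is an absolute constant $\kappa$ such that the following holds under Assumptions 1–3. Let $c\ge1$ and $\beta=\lceil\kappa c\rceil$. For every image $v$ and every $k$ with $Z_k>0$,

$$-\log q(v)\le-\log p(v\mid k)+\frac kc\log M+2\log(2k+1).\tag{2}$$

The code uses $|\mathcal V|\,|U|^{O(1)}(2c)^{O(c^2)}M^{O(c)}$ arithmetic operations per pixel. If $\bar k$ is the mean of $\rho$, then

$$\Delta(q)\le\frac{\bar k}{c}\log M+2\log(2\bar k+1).\tag{3}$$

The proof is in Appendix A, which also treats finite precision. The code does not know $k$ or $\rho$, and it does not calculate $Z_k$ for large $k$. The weights may impose hard constraints and long-range correlations. Taking $c=\log M$ gives a constant excess per block in quasi-polynomial time.

## V. The limit of efficient algorithms

We use the circuit version of the exponential time hypothesis [21], in its form for graph coloring.

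**Hypothesis 1.** There is $\delta\in(0,1]$ such that 3-colorability of graphs on $\nu$ vertices cannot be decided by circuits of size $O(2^{\delta\nu})$.

A *code of exponent $c$* is an algorithm that receives the dictionary and the weights, and outputs the sequential coding probabilities in total time $O(N^c)$. Pixels are scanned in raster order, frame by frame.

**Theorem 2.** Under Hypothesis 1, there is $\gamma>0$ with the following property. For every $c\ge1$, every code $q$ of exponent $c$, and each case below, there are infinitely many $n$ with an instance satisfying the stated bound. In each instance, all models of positive weight have the same number $k\ge\sqrt n$ of blocks.

1. The data is an $n\times n$ binary image. The blocks are the rectangles, each memoryless with a $\mathrm{Beta}(\frac12,\frac12)$ prior. The weights satisfy $g_s\in\{0,1\}$ and $g_{ss'}=1$, and
$$\Delta(q)\ge\frac\gamma c\,k\log N.$$
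2. The data is an $n\times n\times2$ binary video and $\Gamma$ is its grid. The dictionary consists of at most $N$ labeled boxes, each memoryless, and
$$\Delta(q)\ge\gamma\,k\log N.$$

The proof is in Appendix B. The first case is the experimental model of [5] with rectangles in place of dyadic squares. Since $M\le N^2$ there, it matches (3). The second case is also tight, because single-block patches give $\Delta(q)\le\bar k\log(2M)$ on any graph (Appendix A-A).

## VI. The minimax redundancy for rectangles and polygons

Fix $\mathcal V$, and let $d=|\mathcal V|-1\ge1$ and $N=n^2\ge4$. We consider independent pixels with one unknown distribution per region.

**Definition 6.** In the class $\mathcal R_k$, the regions form any partition of the image into $k$ axis-parallel rectangles.

In the class $\mathcal G_{k,l}$, the square $[0,n]^2$ is triangulated with at most $l$ vertices, all at integer points. The triangles are grouped into at most $k$ regions, each connected through common sides. A pixel is represented by a fixed point of its unit square that lies on no segment between integer points.

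The regions in $\mathcal G_{k,l}$ may be nonconvex and may have holes. For a class $\mathcal C$, let $\mathrm{Red}(\mathcal C)=\min_q\sup_{p\in\mathcal C}D(p\|q)$. The *pointwise redundancy* of $q$ is $\max_v\sup_{p\in\mathcal C}\log(p(v)/q(v))$, which is at least $\mathrm{Red}(\mathcal C)$.

**Theorem 3.** Uniformly for $1\le k\le N$,

$$\mathrm{Red}(\mathcal R_k)=(k-1)\log\min\Big\{n,\frac Nk\Big\}+\frac{dk}2\log\frac Nk+O(k\log\log N).\tag{4}$$

Uniformly for $4\le l\le N$ and $2\le k\le2l$,

$$\mathrm{Red}(\mathcal G_{k,l})=l\log\frac Nl+\frac{dk}2\log\frac Nk+O\big(l\log\log N+\sqrt l\log N\big).\tag{5}$$

For every $\varepsilon\in(0,1)$ and each of the two families, there is a sequential code running in time $N^{O(1/\varepsilon^2)}$ whose pointwise redundancy is at most $(1+\varepsilon)\,\mathrm{Red}$ for all large $n$. This holds simultaneously for all $k\le N^{1-\varepsilon}$ in (4), and for all $l_0\le l\le N^{1-\varepsilon}$ and $2\le k\le 2l$ in (5), where $l_0$ depends only on $\varepsilon$ and $d$.

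The proof is in Appendix C. For moderate $k$, the geometry of a rectangle costs one coordinate rather than four. A polygon vertex costs one position, however many regions meet there.

## VII. Future works

Our results are theoretical. The constant $\kappa$ is large, and we report no experiments. Since Lemma 1 below holds for any family of patches, small selected families may give practical codes.

Theorem 2 concerns worst-case weights. It leaves open whether the particular limits (4) and (5) can be approached with an exponent independent of $\varepsilon$.

## VIII. Conclusion

A recursive structure is not needed to approach the Bayes code efficiently, because planarity suffices. In time $N^{O(c)}$, the loss is $O(c^{-1}\log N)$ bits per block, and this is optimal under Hypothesis 1. As a consequence, the minimax redundancy of general rectangular and polygonal segmentations can be approached in polynomial time.

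## Appendix A. Validity of the algorithm

### A. The property of the weights

A *division* is a set $\Pi$ of patches whose supports partition $U$.

**Lemma 1.** For every image,
$$q(v)\ge\sum_{\Pi}\prod_{P\in\Pi}\alpha_P\,p_P(v),$$
where the sum is over all divisions.

*Proof.* Fix $B$. Every component used by a patch $(B,R,j)$ contains a block, so at most $M$ components are used. There are thus at most $M^2$ choices of $R$ and $M$ choices of $j$. Hence

$$\sum_P\alpha_P\le M^{-3}+\sum_{i\ge1}M^{i+3-7i}+\sum_{j\ge1}(2j+1)^{-2}<\frac12 .$$

Rule (1) preserves the total weight. The final weights are $w_P=\alpha_Pp_P(v)/\prod_{t\in P}q(v_t\mid v^{t-1})$. Each pixel belongs to exactly one patch of a division, so

$$\frac1{q(v)}\sum_\Pi\prod_{P\in\Pi}\alpha_Pp_P(v)=\sum_\Pi\prod_{P\in\Pi}w_P\le\prod_P(1+w_P)-1\le e^{1/2}-1<1.\qquad\square$$

The lemma remains true if every updated weight is rounded up by a factor of at most $1+1/(4N)$. The equality becomes "$\le$", and the total weight stays below $e^{1/4}/2<\ln2$. Thus mantissas of $O(\log N)$ bits suffice for the weights. For rational inputs of polynomial length, the bit complexity is then polynomial as well.

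The proof applies to any graph and any family of patches that covers the pixels and has total weight at most $1/2$. Using only the blocks, with $\alpha_s=1/(2M)$, gives $q(v)\ge(2M)^{-|m|}p(v\mid m)$ for every $m$. This is the usual specialist bound quoted in Section V.

### B. The property of planar segmentations

**Lemma 2.** There are absolute constants $\beta_0$ and $\kappa_0$ with the following property. Let $\beta\ge\beta_0$, and let $m$ be a model with $G(m)>0$ and $|m|=k>\beta^2$. Then there are a set $X\subset m$ and a division $\Pi(m)$ such that:

1. $\Pi(m)$ consists of the blocks of $X$ and of patches $(B,R,j)$ with $B\subset X$;
2. for each $P=(B,R,j)\in\Pi(m)$, the blocks of $m$ in $R$ form a member of $\mathcal T_P$;
3. $\prod_{P\in\Pi(m)}\alpha_P\ge M^{-\kappa_0k/\beta}$.

*Proof.* Let $A$ be the adjacency graph of $m$. It is a contraction of $\Gamma$, so it is connected and planar. For $B\subset m$, we identify the components of $A-B$ with those of $\Gamma$ after the supports of $B$ are deleted.

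**Step 1: The separator.** We use the $r$-division theorem [15], [16, Theorem 1]. For $r$ above an absolute constant, the edges of a planar triangulation on $k>r$ vertices are covered by $O(k/r)$ subgraphs. Each has at most $r$ vertices, of which $O(\sqrt r)$ are shared with other subgraphs.

Apply this to a triangulation containing $A$, with $r$ a small constant multiple of $\beta^2$. Let $X$ be the set of shared vertices, so that $x=|X|=O(k/\beta)$. A component $C$ of $A-X$ lies in one subgraph together with its set of neighbors $\partial C\subset X$. Hence $|C|\le\beta^2$ and $|\partial C|\le\beta$. Also $\partial C\ne\emptyset$, because $A$ is connected and $k>\beta^2$.

**Step 2: The patches.** There may be far more than $x$ components, so we group them. Let $\mathcal B$ be the set of distinct sets $\partial C$. For $B\in\mathcal B$, the components $C$ with $\partial C=B$ are exactly the full components of $B$ that do not meet $X$. Group them into maximal runs $R$, and let $j$ count the blocks of $m$ in $R$. These triples are patches because $G(m)>0$. Together with $X$, they form a division satisfying 1 and 2.

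Let $e(B)$ be the number of full components of $B$ that meet $X$. Then $B$ gives at most $1+e(B)$ runs. If $|B|\ge3$, it gives only one run, since three full components would yield a $K_{3,3}$ minor.

**Step 3: Counting the sets $B$.** Let $H$ have vertex set $X\cup\mathcal B$. Its edges are those of $A$ within $X$, together with an edge from each $B$ to each of its members. Contracting one component for each $B$ shows that $H$ is a minor of $A$, so $H$ is planar.

There are at most $x$ sets of size one in $\mathcal B$. The sets of size two are the edges of a planar graph on $X$, so there are at most $3x$. The number $y$ of larger sets satisfies $3y\le2(x+y)$, by the edge bound for bipartite planar graphs. Thus $H$ has at most $7x$ vertices and $21x$ edges. In particular, $\sum_{B\in\mathcal B}|B|\le21x$.

**Step 4: Counting the runs.** We claim that $e(B)\le\deg_H(b)$ for every $b\in B$. Let $C'$ be a full component of $B$ meeting $X$. Follow a path from $b$ through $C'$ until it first reaches some $b'\in X\cap C'$.

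If the path is one edge, assign to $C'$ the neighbor $b'$ of $b$ in $H$. Otherwise its interior lies in a component $C\subset C'$ of $A-X$, and we assign the neighbor $\partial C$. In this case, $\partial C\setminus B$ is a nonempty subset of $C'$. In both cases the assigned neighbor determines $C'$, which proves the claim.

Every planar graph has a vertex of degree at most five. By deleting such vertices repeatedly, we can charge each two-element set of $\mathcal B$ to one of its members, with at most five charges per member. Charge each one-element set to its member. Then

$$\sum_{|B|\le2}e(B)\le6\sum_{b\in X}\deg_H(b)\le252x .$$

The sum of $|B|$ over all runs is therefore at most $21x+2\cdot252x=525x$. The product of the initial weights is at least $M^{-(4+7\cdot525)x}$, which gives 3. $\square$

### C. Proof of the code length in Theorem 1

Take $\kappa=\max\{\beta_0,\kappa_0\}$. If $k\le\beta^2$, the patch $P=(\emptyset,U,k)$ is a division by itself, and $p_P(v)=p(v\mid k)$. Then (2) follows from Lemma 1.

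Let $k>\beta^2$. Choose one $\Pi(m)$ for each $m$ with $|m|=k$ and $G(m)>0$, and let $\mathcal D$ be the set of the resulting divisions. Fix $\Pi\in\mathcal D$, and let $X$ be its set of single blocks.

Choosing $\tau_P\in\mathcal T_P$ for every other patch of $\Pi$ gives a model $m'=X\cup\bigcup_P\tau_P$ with $k$ blocks. Different choices give different models. Let $\mathcal M_\Pi$ be the set of these models. Every edge leaving a run of $B$ ends in a block of $B$, so

$$G(m')=G(X)\prod_{P=(B,R,j)\in\Pi}G(\tau_P\mid B).$$

The sum over $\mathcal M_\Pi$ therefore factorizes:

$$\sum_{m'\in\mathcal M_\Pi}G(m')p(v\mid m')=G(X)\prod_{P\in\Pi}Y_P(v)=\Big(\sum_{m'\in\mathcal M_\Pi}G(m')\Big)\prod_{P\in\Pi}p_P(v)\le Z_k\prod_{P\in\Pi}p_P(v).$$

Each $m$ belongs to $\mathcal M_{\Pi(m)}$. Summing over $\mathcal D$ and using Lemmas 2 and 1, we obtain

$$p(v\mid k)\le\sum_{\Pi\in\mathcal D}\prod_{P\in\Pi}p_P(v)\le M^{k/c}\sum_{\Pi\in\mathcal D}\prod_{P\in\Pi}\alpha_Pp_P(v)\le M^{k/c}q(v).$$

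This proves (2). By convexity, $D(p\|q)\le\sum_k\rho(k)D(p(\cdot\mid k)\|q)$. Then (2) and Jensen's inequality give (3). $\square$

### D. Proof of the computational cost in Theorem 1

There are at most $|U|^2M^{O(\beta)}$ triples $(B,R,j)$ to examine. For fixed $B$, put $f(s)=g_s\mu_s(v^t)\prod_{b\in B,\,b\sim s}g_{sb}$. For a component $C$, let $S_i(C)$ be the sum of $\prod_sf(s)\prod_{s\sim s'}g_{ss'}$ over the tilings of $C$ by $i$ blocks. Then $Y_P(v^t)$ is the coefficient of $z^j$ in

$$\prod_{C\subset R}\ \sum_{i=1}^{\beta^2}S_i(C)z^i .$$

It suffices to calculate $S_i(C)$ for $i\le\beta^2$.

Let $F$ be a connected planar graph with a function $f_a$ on $\mathcal S$ at each vertex $a$. Define

$$\Phi(C,F,(f_a))=\sum_{(s_a)}\prod_af_a(s_a)\prod_{aa'\in E(F)}g_{s_as_{a'}} .$$

The sum is over the tuples whose supports partition $C$ and whose adjacency graph is exactly $F$. Taking every $f_a=f$ and summing over the $i^{O(i)}$ connected planar graphs on $\{1,\dots,i\}$ gives $i!\,S_i(C)$.

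To calculate $\Phi$, choose a vertex $a_0$ and enumerate its block $s$, with $[s]\subset C$. Put

$$f_a^s(s')=\begin{cases}f_a(s')\,g_{ss'}\,\mathbf 1\{s\sim s'\},&aa_0\in E(F),\\ f_a(s')\,\mathbf 1\{s\not\sim s'\},&\text{otherwise}.\end{cases}$$

In any admissible tuple, the components $F_1,\dots,F_r$ of $F-a_0$ correspond bijectively to the components $C_1,\dots,C_r$ of $C\setminus[s]$. Hence

$$\Phi(C,F,(f_a))=\sum_sf_{a_0}(s)\sum_\sigma\prod_{u=1}^r\Phi\big(C_{\sigma(u)},F_u,(f_a^s)\big),$$

where $\sigma$ runs over permutations. The term for $s$ is zero if the two numbers of components differ, and the inner sum is one if both are zero.

A planar graph on $i$ vertices has a set of at most $\sqrt{8i}$ vertices whose removal leaves components of size at most $2i/3$ [14]. Choose the vertices $a_0$ first from such a set, and then recursively within the components. The recursion depth is at most $\sum_{u\ge0}\sqrt{8(2/3)^ui}\le16\beta$.

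Each call makes at most $Mi^2$ further calls and uses $(2i)^{O(i)}(M|U|)^{O(1)}$ other operations. The cost is therefore $|U|^{O(1)}(2\beta)^{O(\beta^2)}M^{O(\beta)}$. Repeating this for every patch and every value of $v_t$ proves the stated bound. $\square$

## Appendix B. Proof of Theorem 2

Fix a code of exponent $c$. Let $h\ge2$ be a constant chosen in Step 3. For a large integer $\lambda$, put

$$Q=3^\lambda,\qquad n=Q^4,\qquad L=Q^2,\qquad\nu=h\lambda .$$

In both cases, $\log N\le13\lambda$. Divide the rows into $L$ bands of height $Q^2$. Each band will encode a graph $F$ on $\nu$ vertices.

Divide the vertices into $h$ groups of size $\lambda$, and identify $a\in\{0,\dots,Q-1\}$ with a 3-coloring of a group. Call $(a,a')$ *admissible at* $(i,j)$ in the following cases.

- For $i=j$: $a=a'$, and this coloring is proper on group $i$.
- For $i\ne j$: coloring group $i$ by $a$ and group $j$ by $a'$ leaves no monochromatic edge between them.

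**Step 1: Tilings encode colorings.** Let $b=4(h+1)Q$, so that $hb\le Q^2$ for large $\lambda$. In coordinates within a band, define

$$x_{i,j}(a)=jb+iQ+a\quad(1\le j<h),\qquad y_{i,j}(a')=ib-jQ-a'\quad(1\le i<h),$$

with $x_{i,0}=y_{0,j}=0$, $x_{i,h}=n$, and $y_{h,j}=Q^2$. The offsets from multiples of $b$ are less than $b/4$. Give weight one to the following rectangles, and weight zero to all others.

- Large rectangles: $R_{ij}(a,a')=[x_{i,j-1}(a),x_{i,j}(a))\times[y_{i-1,j}(a'),y_{i,j}(a'))$, for $1\le i,j\le h$ and $(a,a')$ admissible at $(i,j)$.
- Small rectangles: $[x_{i,j}(a_1),x_{i+1,j}(a_2))\times[y_{i,j+1}(a_3),y_{i,j}(a_4))$, for $1\le i,j<h$ and all $a_1,\dots,a_4$.

The pixel $((j-\frac12)b,(i-\frac12)b)$ lies in every large rectangle of index $(i,j)$ and in no other allowed rectangle. So a tiling uses exactly one large rectangle of each index. The row $y=(i-\frac12)b$ meets only large rectangles with first index $i$. These must abut, so they share one value $a=a_i$. Similarly, those with second index $j$ share one value $a'=a'_j$. Admissibility now says that $a_i=a'_i$ and that $(a_1,\dots,a_h)$ properly colors $F$.

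Conversely, take a proper coloring. We have $x_{i,j}(a_i)<x_{i+1,j}(a_{i+1})$ and $y_{i,j+1}(a_{j+1})<y_{i,j}(a_j)$ for $i,j<h$. Thus the large rectangles are disjoint, and they form a pinwheel at each inner corner, leaving exactly one small rectangle uncovered there. This hole has only one tiling, since all small rectangles of index $(i,j)$ contain the pixel $(jb+(i+1)Q-1,\ ib-(j+1)Q)$.

Hence the tilings of the band correspond bijectively to the proper colorings of $F$. With 3-colorable graphs $F_1,\dots,F_L$ in the bands, every model of positive weight has $k=L(h^2+(h-1)^2)$ blocks. The bands are independent, and we write $p_{F_i}$ for the distribution of band $i$.

**Step 2: Pixels reveal the coloring.** For each column $x<2b$, average the pixels in the rows $(i-1)b\le y<(i-\frac12)b$. These pixels lie in $R_{i1}$ or $R_{i2}$.

By Hoeffding's inequality, all averages are within $b^{-1/3}$ of their parameters with probability $1-o(1)$. The two parameters differ by more than $4b^{-1/3}$ with probability $1-o(1)$. In that event, the largest jump between consecutive averages is at $x_{i,1}(a_i)$, which reveals $a_i$.

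Let $E_F$ be the event that this procedure, applied to every $i$, returns a proper coloring. For large $\lambda$, $p_F(E_F)\ge\frac12$. By data processing, any distribution $q'$ on a band satisfies

$$D(p_F\|q')\ge\tfrac12\log\frac1{q'(E_F)}-1.\tag{6}$$

**Step 3: A good code gives small circuits.** Put $\eta=\delta/10$. Suppose that, for all large $\lambda$, we have $\Delta(q)\le\eta\nu L$ for all 3-colorable $F_1,\dots,F_L$.

Let $\mathcal F$ be any nonempty set of 3-colorable graphs on the $\nu$ vertices, and draw the $F_i$ independently and uniformly from it. The chain rule gives $\Delta(q)=\sum_i\mathbb E\,D(p_{F_i}\|q_i)$, where $q_i$ is the coding distribution of band $i$ given the earlier bands.

The other graphs and the earlier bands are independent of $F_i$. So we can fix an index $i$, the other graphs, and the earlier bands in such a way that the average of $D(p_{F_i}\|q_i)$ over $F_i\in\mathcal F$ is at most $\eta\nu$. Call these fixed data an *advice string*. By Markov's inequality and (6), at least half of the graphs $F\in\mathcal F$ satisfy $q_i(E_F)\ge2^{-4\eta\nu-2}$ when placed in band $i$. Start with all 3-colorable graphs, remove such a half, and repeat. At most $\nu^2$ advice strings then serve all of them.

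Given any graph $F$, do the following for each advice string. Construct the weights, feed the earlier bands to the code, and sample band $i$ from its coding probabilities, stopping if the time bound is exceeded. Apply Step 2, and accept if the result properly colors $F$. Sampling within total variation $2^{-N}$ needs $O(N^2)$ random bits. Hence one trial has a circuit of size $N^{\kappa_1c}$, for an absolute constant $\kappa_1\ge1$.

Use $\lceil\nu^22^{4\eta\nu+3}\rceil$ trials per advice string. A colorable graph is missed with probability at most $e^{-\nu^2}$, and no other graph is accepted. There are fewer than $2^{\nu^2}$ graphs, so one choice of the random bits works for all of them.

Now take $h=\lceil26\kappa_1c/\delta\rceil$. Then $N^{\kappa_1c}\le2^{\delta\nu/2}$, and the circuit has size $2^{0.9\delta\nu}\nu^{O(1)}$. Padding with isolated vertices covers all $\nu$, which contradicts Hypothesis 1.

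Therefore $\Delta(q)>\eta h\lambda L$ on some instance for infinitely many $\lambda$. Since $k\le2h^2L$, this is at least $\eta k\log N/(26h)$. The first case follows.

**Step 4: Two frames.** In each band, divide the first frame into $h$ horizontal bars and the second into $h$ vertical bars. A block is a bar with a label $a\in\{0,\dots,Q-1\}$, and its pixels are Bernoulli with parameter $(a+1)/(Q+1)$. Horizontal bar $i$ is adjacent to every vertical bar $j$ of its band. Their pair weight is the indicator of admissibility at $(i,j)$, and all other weights are one.

Models of positive weight again correspond to proper colorings, but now $k=2hL$. Each horizontal bar has at least $Q^4$ pixels, so its mean reveals its label with probability $1-o(1)$. The divergence on the first frame is at most $\Delta(q)$, and Step 3 applies to that frame. It gives $\Delta(q)>\eta h\lambda L\ge\eta k\log N/26$. $\square$

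## Appendix C. Proof of Theorem 3

Constants in this appendix may depend on $d$. We may assume that $N$ is large.

### A. The upper bound for rectangles

Use all rectangles, unit weights, and $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$ priors. Then $Z_k$ counts the partitions into $k$ rectangles. We bound it in two ways.

First, record the set of top-left corners. At each corner where a maximal horizontal boundary segment begins, record the number of rectangles whose bottom sides lie on that segment. Record zero at the other corners. These numbers sum to at most $k$, and the data determine the partition row by row. Hence

$$Z_k\le4^k\binom{N-1}{k-1}\le(4e)^k(N/k)^{k-1}.$$

Second, we use the corner deletion known from floorplanning. Let $k\ge2$, and let $[0,x)\times[0,y)$ be the top-left rectangle. Either it has lower neighbors and they all lie in the columns $[0,x)$, or it has right neighbors and they all lie in the rows $[0,y)$. Otherwise a lower and a right neighbor would both contain the pixel $(x,y)$.

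Delete the rectangle by extending these neighbors to the border. The step is reversed by knowing its direction, one coordinate, and the number of extended rectangles. Over all $k-1$ deletions, these positive numbers sum to at most $2k$, since a rectangle is extended at most once in each direction. Hence $Z_k\le4^k(2n)^{k-1}$.

On a block of $j$ pixels, $-\log\mu_s$ is within $\frac d2\log j+O(1)$ of the best memoryless code length [22]. By concavity, these terms sum to at most $\frac{dk}2\log(N/k)+O(k)$. Since $p(v\mid k)\ge p(v\mid m)/Z_k$, the pointwise redundancy of $p(\cdot\mid k)$ is at most the two main terms of (4) plus $O(k)$.

### B. The upper bound for polygons

Let the cells be the faces of the arrangement of all segments between integer points of $[0,n]^2$, adjacent when they share an edge. This graph is planar and connected, and has size $N^{O(1)}$.

**Parameters.** Let $\Theta_Q$ consist of the positive probability vectors in which all entries but at most one have the form $(i/Q)^2$ with $i$ an integer. Then $|\Theta_Q|\le(d+1)Q^d$.

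Given $\theta$ and $Q\ge Q_0=6d(d+1)$, raise the square root of each entry except the largest to the next multiple of $1/Q$, and adjust the largest. Each raised entry changes by at most $2\sqrt{\theta'_a}/Q$, where $\theta'$ is the result. The largest changes by at most $2d/Q$ and remains at least $1/(2d+2)$. The chi-square bound gives $D(\theta\|\theta')=O(Q^{-2})$. Let $\pi$ be the average of the uniform distributions on $\Theta_Q$ over $Q=2^iQ_0$, $0\le i\le\log N$.

**Dictionary.** A block consists of a triangle with integer vertices, a vector $\theta$ in the support of $\pi$, and a depth in $\{0,\dots,2N\}$. If the depth is positive, it also has a *parent side*, which is not on the border of the square. Its pixels are independent with distribution $\theta$. Thus $M=N^{O(1)}$.

Put $g_s=\pi(\theta)$ at depth zero, and $g_s=1$ otherwise. For adjacent blocks, put $g_{ss'}=1$ if both conditions below hold, and zero otherwise.

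- The triangles share a whole side.
- If that side is the parent side of one, the other has the same $\theta$ and a depth smaller by one.

A model of positive weight is then a triangulation, a rooted spanning forest of its adjacency graph, and one parameter per tree. Summing over the parameters gives one. So $Z_T$ is at most $4^T$ times the number of triangulations with $T$ triangles.

**Counting.** A triangulation with $l_1$ inner and $l_2$ border vertices has $T=2l_1+l_2-2$ triangles. A source in $\mathcal G_{k,l}$ has $T\le2l-2$, and every triangulation with this $T$ satisfies $l_1+l_2/2\le l$. With $z=l/N$, the number of such vertex sets is at most

$$z^{-l}(1+z)^N(1+\sqrt z)^{4n}\le(N/l)^le^{5l}.$$

Any $j$ points carry at most $2^{O(j)}$ crossing-free straight-line graphs [23]; collinear points are handled by a small perturbation. Hence $\log Z_T\le l\log(N/l)+O(l)$.

Given a source and an image, choose one rooted spanning tree in each region. Round the empirical distribution of each region into $\Theta_Q$, with $Q$ of order $\sqrt{N/k}$. The rounding costs $O(N/Q^2)=O(k)$ bits in total. Each rounded parameter $\theta'$ has $-\log\pi(\theta')\le\frac d2\log(N/k)+O(\log\log N)$. Therefore $-\log p(v\mid T)$ exceeds the code length under the source by at most the main terms of (5) plus $O(l\log\log N)$. Mixing uniformly over $T\le2l$ gives the upper bound in (5).

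### C. The lower bounds

**Lemma 3.** Let $W=\prod_iW_i$ be a finite product set with $\sum_i|W_i|=N^{O(1)}$. Suppose that a class contains sources $p_\omega$, $\omega\in W$, whose pixels are independent with distributions $\theta_t^\omega$, and that

$$\sum_t\|\theta_t^\omega-\theta_t^{\omega'}\|_1^2\ge(\log N)^2\,|\{i:\omega_i\ne\omega_i'\}|.\tag{7}$$

Then its minimax redundancy is at least $\log|W|-2$ for large $N$.

*Proof.* The Bhattacharyya coefficient of $\theta$ and $\theta'$ is at most $\exp(-\|\theta-\theta'\|_1^2/8)$. By the union bound, maximum likelihood estimation of $\omega$ fails with probability at most $\prod_i(1+|W_i|e^{-(\log N)^2/8})-1$. This decays faster than any power of $N$. For uniform $\omega$, Fano's inequality shows that its mutual information with the image is at least $\log|W|-2$. The mutual information is a lower bound on the minimax redundancy. $\square$

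Put $\Lambda=\lceil(\log N)^3\rceil$. Fix two disjoint closed $d$-dimensional cubes $K_0,K_1$ inside the probability simplex. A *free parameter* ranges over a grid of spacing $\sqrt{\Lambda k/N}$ in one of them. It contributes $\frac d2\log(N/k)-O(\log\log N)$ to $\log|W|$. If it governs a fixed set of $\Omega(N/k)$ pixels, changing it adds $\Omega(\Lambda)$ to the left side of (7).

**Rectangles.** We may assume $k\le N/\Lambda^2$, since otherwise the main terms are $O(k\log\log N)$. Divide the image into $r=\min\{\lceil k/\Lambda\rceil,n\}$ bands of nearly equal height. Divide these, as evenly as possible, into $k$ slots in total. Each slot has area $\Theta(N/k)$ and width $\Theta(nr/k)$, where $nr/k\ge\min\{n,N/k\}/\Lambda$.

Let each of the $k-r$ inner vertical boundaries range over the right half of the slot to its left, in steps of $\Lambda$. Give the resulting rectangles free parameters, alternately in $K_0$ and $K_1$ along each band.

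Changing a parameter contributes $\Omega(\Lambda)$ to (7) on the left half of its slot. Changing a boundary contributes $\Omega(\Lambda)$ on the right half. These pixel sets are disjoint, so (7) holds. Moreover,

$$\log|W|\ge(k-r)\log\min\{n,N/k\}+\frac{dk}2\log\frac Nk-O(k\log\log N).$$

Since $(r-1)\log n\le k$, this proves (4).

**Polygons.** We may assume $100\le l\le N/\Lambda^4$, since otherwise the error term absorbs the main terms. Let $a=\lfloor\sqrt l\rfloor-1$ and $b=\lfloor n/a\rfloor$. Divide the square into $a\times a$ boxes with side lengths $b$ or $b+1$, indexed by $(i,j)$ from the bottom left. Cut each box along its rising diagonal. Call the boxes on the border the *frame*.

The inner boxes with $\lfloor(i+j)/2\rfloor=\sigma$ form a staircase, to which we give the type $\sigma\bmod2$. Its triangles form a path from the left or top part of the frame to the bottom or right part. Give type 0 to the left and top parts of the frame, and type 1 to the rest. Each type is then a connected comb whose teeth are staircases.

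The teeth contain $T_0=2(a-2)^2=2l-O(\sqrt l)$ triangles. Cut pieces of $r=\max\{1,\lfloor T_0/k\rfloor\}$ consecutive triangles from their free ends, until there are $k-2$ pieces or no further piece fits. There are at most $a$ teeth, so at least $\min\{k-2,\,T_0/r-a\}=k-O(\sqrt l)$ pieces are obtained. The pieces and the two remaining combs form at most $k$ connected regions. Give each piece a free parameter in the cube of its type, and each comb a fixed parameter in the cube of its type.

There are $(a-3)^2=l-O(\sqrt l)$ vertices surrounded by four inner boxes. Move each independently by a vector in $\Lambda\mathbb Z^2$ of maximum norm at most $b/100$. This preserves the triangulation, and each vertex contributes $\log(N/l)-O(\log\log N)$ to $\log|W|$. Each triangle keeps a fixed central set of $\Omega(b^2)$ pixels, so each free parameter governs $\Omega(N/k)$ fixed pixels.

It remains to check (7) for the vertices. At each movable vertex, exactly one of the four boxes differs in type from the others. Near the vertex, this box is a wedge whose sides have slopes at most $1/10$ relative to the axes. After reflection, it approximates the positive quadrant.

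Let $z\ne z'$ be two positions of the vertex, and let $\xi=\|z'-z\|_\infty\ge\Lambda$. By symmetry, assume that the first coordinate of $z'-z$ is $\xi$. Whatever the positions of the other vertices, the square $z+[\xi/8,3\xi/8]^2$ lies inside the wedge at $z$ and outside the wedge at $z'$. Thus $\Omega(\Lambda^2)$ pixels change type, all within maximum-norm distance $b/50$ of the original vertex. These neighborhoods and the central sets are disjoint, so (7) holds. Lemma 3 now proves (5).

### D. The efficient codes

Apply Theorem 1 to the dictionaries of Appendices C-A and C-B, which do not depend on $k$ or $l$. By (2), the pointwise bounds obtained there increase by $O(c^{-1}k\log N+k)$ for rectangles and by $O(c^{-1}l\log N+l)$ for polygons.

In the stated ranges, the main terms of (4) and (5) are at least $\frac\varepsilon2k\log N$ and $\varepsilon l\log N$, respectively. Take $c$ to be a sufficiently large multiple of $\varepsilon^{-2}$, and then take $l_0$ and $n$ large. The added terms and the error terms together are then at most $\varepsilon\,\mathrm{Red}$. The running time is $N^{O(1/\varepsilon^2)}$. $\square$
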